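# Query Inseparability for Knowledge Bases between $\mathcal{ALC}$ and $\mathcal{SHOIQ}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two knowledge bases (KBs) are UCQ inseparable for a signature $\Sigma$ if every union of conjunctive queries (UCQ) over $\Sigma$ has the same certain answers over both. For $\mathcal{ALC}$ KBs, this problem is known to be 2ExpTime-complete. Under the unique name assumption, we settle its decidability for every extension of $\mathcal{ALC}$ by transitive roles, role inclusions, nominals, inverse roles, and functional roles or qualified number restrictions. It is undecidable exactly when the logic contains $\mathcal{ALCOIF}$, $\mathcal{SHI}$ or $\mathcal{SHO}$. In the other logics it is 2ExpTime-complete (with numbers in unary), except that for $\mathcal{SOI}$ we prove only decidability. The 2ExpTime bound extends to $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ and $\mathcal{SHOI}$ if all roles in $\Sigma$ are simple, or if the KBs have the same role axioms and $\Sigma$ contains their transitive roles. All results also hold for rooted UCQs and for query entailment. The complexity bounds rest on a criterion in terms of finite graphs that applies even to KBs without finite models.

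## 1. Introduction

A description logic (DL) knowledge base that serves to answer queries is revised many times during its life. Axioms are added, modules are extracted, and symbols are hidden. After each such step, one would like to know whether the answer to any query over the relevant signature $\Sigma$ has changed. If none has, the two versions are called $\Sigma$-*inseparable*. If every answer over $\mathcal K_2$ is also an answer over $\mathcal K_1$, then $\mathcal K_1$ is said to $\Sigma$-*entail* $\mathcal K_2$. The survey [4] describes the applications of these notions.

**Example 1.** Let $\mathcal K_1$ consist of
$$\mathit{Ship}\sqsubseteq\exists\mathit{officer}.\mathit{Captain},\qquad \mathit{Ship}(s),\qquad \mathit{officer}(s,a),\qquad \mathit{officer}(s,b),$$
and let $\mathcal K_2$ also contain $\mathit{Ship}\sqsubseteq(\le 2\,\mathit{officer}.\top)$. No conjunctive query (CQ) detects the new axiom. The UCQ $\mathit{Captain}(x)\vee\mathit{Captain}(y)$ does: it has the answer $(a,b)$ over $\mathcal K_2$ only.

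Botoeva, Lutz, Ryzhikov, Wolter and Zakharyaschev [6] proved that inseparability of $\mathcal{ALC}$ KBs is undecidable for CQs but 2ExpTime-complete for UCQs. This makes UCQ inseparability the natural notion for KBs with disjunction. They asked what happens with inverse roles, number restrictions, nominals and role inclusions. They expected number restrictions and role inclusions to be harmless, and noted that inverse roles might need new model-theoretic criteria.

We answer this question for KBs, and include transitive roles. The result covers all combinations of these constructors up to $\mathcal{SHOIQ}$, which contains the logic behind OWL DL.

**Theorem 2.** *Let $\mathcal L$ extend $\mathcal{ALC}$ by any selection of transitive roles ($\mathcal S$), role inclusions ($\mathcal H$), nominals ($\mathcal O$), inverse roles ($\mathcal I$), and functional roles ($\mathcal F$) or qualified number restrictions ($\mathcal Q$). Consider $\Sigma$-entailment and $\Sigma$-inseparability of $\mathcal L$ KBs, for UCQs or for rooted UCQs.*

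1. *If $\mathcal L$ contains $\mathcal{ALCOIF}$, $\mathcal{SHI}$ or $\mathcal{SHO}$, then these problems are undecidable.*
2. *Otherwise they are decidable. If moreover $\mathcal L\neq\mathcal{SOI}$, they are 2ExpTime-complete.*

**Theorem 3.** *The same problems are 2ExpTime-complete for $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ and $\mathcal{SHOI}$ KBs under either of the following conditions:*

* *(a) all roles in $\Sigma$ are simple in both KBs;*
* *(b) the KBs have the same role inclusions and transitivity axioms, and $\Sigma$ contains all transitive role names.*

Throughout, we make the unique name assumption and write numbers in unary. Table 1 summarises the results.

**Table 1.** UCQ inseparability of KBs.

| DL | in general | under (a) or (b) |
|---|---|---|
| $\mathcal{ALCHIQ}$, $\mathcal{ALCHOQ}$, $\mathcal{ALCHOI}$ | 2ExpTime-complete | 2ExpTime-complete |
| $\mathcal{SHQ}$, $\mathcal{SIQ}$, $\mathcal{SOQ}$ | 2ExpTime-complete | 2ExpTime-complete |
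| $\mathcal{SOI}$ | decidable | 2ExpTime-complete |
| $\mathcal{SHI}$, $\mathcal{SHO}$, $\mathcal{SHIQ}$, $\mathcal{SHOQ}$, $\mathcal{SHOI}$ | undecidable | 2ExpTime-complete |
| $\mathcal{ALCOIF}$ to $\mathcal{SHOIQ}$ | undecidable | undecidable |

Two aspects of this classification deserve comment. First, UCQ *answering* is decidable in all three minimal undecidable logics [7, 8, 15]. Two of them even have forest-like models. In these, a transitive role outside $\Sigma$ lets the entailed queries remember a second position in a model.

Second, combining inverse roles with counting does not increase the complexity. With inverse roles, one cannot characterise entailment by homomorphisms between forest models. With counting as well, one cannot pass to finite models. We show that non-entailment nevertheless has a finite witness, which need not be a model.

Section 2 fixes the notation. Section 3 reduces entailment to an explicit sequence of queries. Section 4 contains the undecidability proofs. In Section 5, we develop the finite witnesses and prove Theorem 3. Section 6 treats the remaining logics with transitive roles and completes the proof of Theorem 2. Sections 7 and 8 discuss related work and open problems.

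## 2. Preliminaries

A *role* is a role name $R$ or its inverse $R^-$. Concepts of $\mathcal{SHOIQ}$ are built from concept names and nominals $\{a\}$ using the Boolean operators, $\exists R.C$, $\forall R.C$, $(\ge k\,R.C)$ and $(\le k\,R.C)$. A *KB* $\mathcal K$ is a finite set of concept inclusions (CIs), role inclusions, transitivity axioms, and assertions $A(a)$ and $R(a,b)$.

We write $\sqsubseteq_{\mathcal K}$ for the reflexive and transitive closure of the role inclusions and their inverses. A role is *transitive in* $\mathcal K$ if it or its inverse is declared transitive. A role $R$ is *simple* if there is no transitive $T\sqsubseteq_{\mathcal K}R$. Number restrictions may use only simple roles. The letter $\mathcal F$ permits them only in CIs $\top\sqsubseteq(\le 1\,R.\top)$. The *roles of* $\mathcal K$ are its role names and, if $\mathcal K$ uses inverse roles, their inverses.

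The semantics is the usual one, with every individual name denoting itself. We assume that KBs are consistent and that the set $\mathsf{ind}(\mathcal K)$ of individuals in $\mathcal K$ is non-empty. Other domain elements are *anonymous*.

A CQ is an existentially quantified, possibly empty conjunction of atoms $A(x)$ and $R(x,y)$, with a tuple of answer variables. An answer variable need not occur in an atom. A UCQ is a disjunction of CQs with the same answer variables. It is *rooted* (an rUCQ) if, in each disjunct, every variable is connected to an answer variable. A *signature* is a finite set of concept and role names.

**Definition 4** ([6]). $\mathcal K_1$ *$\Sigma$-UCQ entails* $\mathcal K_2$ if, for every $\Sigma$-UCQ $q$ and every tuple $\bar a$ in $\mathsf{ind}(\mathcal K_2)$ with $\mathcal K_2\models q(\bar a)$, the tuple lies in $\mathsf{ind}(\mathcal K_1)$ and $\mathcal K_1\models q(\bar a)$. Two KBs are *$\Sigma$-UCQ inseparable* if each entails the other. The notions for rUCQs are analogous.

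Entailment requires $\mathsf{ind}(\mathcal K_2)\subseteq\mathsf{ind}(\mathcal K_1)$, which we assume from now on. A *$\Sigma$-homomorphism* preserves the symbols in $\Sigma$ and fixes the individuals of its source. We call a class of models of $\mathcal K$ *complete* if every model of $\mathcal K$ receives a homomorphism from one of its members. Certain answers can be evaluated over any complete class.

For upper bounds it suffices to consider unrestricted UCQs.

**Lemma 5.** *One can compute in polynomial time a KB $\mathcal K_1'$ such that $\mathcal K_1$ $\Sigma$-rUCQ entails $\mathcal K_2$ iff $\mathcal K_1'$ $\Sigma$-UCQ entails $\mathcal K_2$. It has the same role inclusions and transitivity axioms as $\mathcal K_1$, and uses nominals, inverse roles or number restrictions only if $\mathcal K_1$ does.*

*Proof.* Take a fresh concept name $G$ and a fresh individual $o$. Replace each CI $C\sqsubseteq D$ by $G\sqcap C\sqsubseteq D$. Add $G\sqsubseteq\forall R.G$ for the roles $R$ of $\mathcal K_1$, and $G(a)$ for its individuals. Finally, add $A(o)$ and $R(o,o)$ for all $A,R\in\Sigma$.

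The restriction to $G$ of a model of $\mathcal K_1'$ is a model of $\mathcal K_1$. Conversely, a model of $\mathcal K_1$ becomes a model of $\mathcal K_1'$ when $o$ is added as a separate component outside $G$. Let $q^r$ result from $q$ by deleting, in every disjunct, the components without answer variables. Then $\mathcal K_1'\models q(\bar a)$ iff $\mathcal K_1\models q^r(\bar a)$, for $\bar a$ in $\mathsf{ind}(\mathcal K_1)$. The claim follows because $q$ implies $q^r$, and $q=q^r$ for rooted $q$. ∎

Call a KB *tame* if it is in $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ or $\mathcal{SHOI}$. If $\mathcal I$ satisfies the role inclusions of $\mathcal K$, its *closure* $\mathcal I^+$ is obtained by adding to each $R^{\mathcal I}$ the transitive closure of $T^{\mathcal I}$, for every transitive $T\sqsubseteq_{\mathcal K}R$. Standard normalisation and transitivity elimination (see [12]) give the following.

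**Proposition 6.** *Given $\mathcal K$, one can compute in polynomial time a KB $\mathcal K^\circ$ without transitivity axioms, with the same roles, role inclusions and individuals, such that:*

* *its CIs are Boolean conditions on concept names or have the forms $A\equiv\{a\}$, $A\sqsubseteq(\ge k\,R.B)$ and $A\sqsubseteq(\le k\,R.B)$, with concept names $A,B$;*
* *it uses nominals only if $\mathcal K$ does, and bounds other than $\ge 1$ and $\le 0$ only if $\mathcal K$ has number restrictions;*
* *every model of $\mathcal K$ becomes a model of $\mathcal K^\circ$ by interpreting fresh concept names;*
* *the closure of every model of $\mathcal K^\circ$ is a model of $\mathcal K$.*

## 3. Model-Theoretic Criteria for UCQ Entailment between Tame KBs

Tame KBs are known to have forest-like models [7, 8]. We need a precise version. Suppose that the domain of an interpretation is arranged as a forest with roots $\mathsf{ind}(\mathcal K)$. Let $\mathsf{loc}(d)$ consist of

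* the children of $d$;
* all individuals, if $d$ is an individual or $\mathcal K$ uses nominals;
* the parent of $d$, if $d$ is anonymous and $\mathcal K$ uses inverse roles.

**Definition 7.** A *forest model* for $\mathcal K$ is a model $\mathcal I$ of $\mathcal K^\circ$ in which all symbols outside $\mathcal K^\circ$ are empty, together with such a forest of outdegree at most $|\mathcal K^\circ|$, satisfying the following conditions.

* **(F1)** If $(d,e)\in R^{\mathcal I}$ for a role name $R$, then $e\in\mathsf{loc}(d)$, or $\mathcal K$ uses inverse roles and $d\in\mathsf{loc}(e)$.
* **(F2)** For each CI $A\sqsubseteq(\ge k\,R.B)$, every $d\in A^{\mathcal I}$ has $k$ witnesses in $\mathsf{loc}(d)$.
* **(F3)** If $\mathcal K$ has no role inclusions, at most one role leads from an anonymous element to any given child.

**Lemma 8.** *If $\mathcal K$ is tame, the closures of its forest models are complete for $\mathcal K$.*

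*Proof.* Let $\mathcal J$ be a model of $\mathcal K$, expanded to a model of $\mathcal K^\circ$. Divide the roles of $\mathcal K$ into *blocks*: one block if $\mathcal K$ has role inclusions, and singletons otherwise. For an element $f$ of $\mathcal J$ and a block $\beta$, let $W_\beta(f)$ consist of $k$ witnesses for each CI $A\sqsubseteq(\ge k\,R.B)$ with $f\in A^{\mathcal J}$ and $R\in\beta$.

We build $\mathcal I$ and a map $g$ into $\mathcal J$, starting with the identity on the individuals. Each element $d$ receives the concept names of $g(d)$. The *old $\beta$-neighbours* of $d$ are

* all individuals, if $d$ is an individual or $\mathcal K$ uses nominals;
* the parent of $d$, if $d$ was created for the block $\beta^-=\{R^-\mid R\in\beta\}$.

For each $f\in W_\beta(g(d))$ that is not the image of an old $\beta$-neighbour, create a child of $d$ for $\beta$ with image $f$. Whenever $e$ is such a child or an old $\beta$-neighbour, put $(d,e)$ into every $R\in\beta$ with $(g(d),g(e))\in R^{\mathcal J}$.

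Then $g$ is a homomorphism, and (F1)–(F3), the assertions, the role inclusions and the Boolean CIs hold. If $\mathcal K$ uses nominals, no anonymous element is mapped to an individual, so the CIs $A\equiv\{a\}$ hold. Restrictions $\le 0$ hold because concept names are copied exactly.

If there are other at-most restrictions, then $\mathcal K$ does not use both nominals and inverse roles. In that case, for $R\in\beta$, every $R$-successor of $d$ is an old $\beta$-neighbour or a child created for $\beta$. The map $g$ is injective on these elements, so the restrictions hold.

Finally, $g$ is also a homomorphism from $\mathcal I^+$, since $\mathcal J$ satisfies the role axioms of $\mathcal K$. ∎

The *code* of a forest model is a labelled tree. It has a new root $\varepsilon$, whose children are the individuals in a fixed order. The label of $\varepsilon$, a *root label*, describes the subinterpretation on the individuals. The label of an element $d$ gives its position among its siblings. It also describes the subinterpretation on $d$, its parent (if any), its ordered children and the individuals, with all of these distinguished. We call $d$ the *centre* of the label.

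**Lemma 9.** *For tame $\mathcal K$, one can compute in exponential time a set $\Lambda$ of labels, numbers $\deg\lambda$, and sets $\mathsf{next}_i(\lambda)\subseteq\Lambda$ with the following property. The codes are exactly the $\Lambda$-labelled trees that have a root label at $\varepsilon$ and satisfy, at every node,*

**(C)** *a node labelled $\lambda$ has $\deg\lambda$ children, and the label of its $i$-th child is in $\mathsf{next}_i(\lambda)$.*

*Proof.* Labels have polynomial size. Let $\mathsf{next}_i(\lambda)$ contain the labels for an $i$-th child that agree with $\lambda$ on the shared elements. Then (C) ensures that the labels describe a single interpretation.

Every requirement on a forest model can be checked within single labels. Only the at-most restrictions need comment. Unless $\mathcal K$ uses both nominals and inverse roles, all successors of $d$ along roles of $\mathcal K$ lie in $\mathsf{loc}(d)$. If it uses both, the restrictions have the form $\le 0$ and can be checked edge by edge. Let $\Lambda$ consist of the labels that pass these checks. ∎

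For $n\ge1$, an *$n$-code* for $\mathcal K_2$ is a tree of height at most $n$ that has a root label at $\varepsilon$ and satisfies (C) at all nodes of depth less than $n$. An $n$-code $s$ describes a finite interpretation $\mathcal I_s$ on its non-root nodes.

Let $\bar a$ list $\mathsf{ind}(\mathcal K_2)$. Regard the $\Sigma$-reduct of $\mathcal I_s^+$ as a CQ with answer variables for $\bar a$, and let $q_n$ be the union of these CQs over all $n$-codes $s$. Thus $\mathcal J\models q_n(\bar a)$ iff some $\mathcal I_s^+$ has a $\Sigma$-homomorphism to $\mathcal J$.

**Theorem 10.** *Let $\mathcal K_1,\mathcal K_2$ be tame. Then $\mathcal K_1$ $\Sigma$-UCQ entails $\mathcal K_2$ iff $\mathcal I^+\models q_n(\bar a)$ for every forest model $\mathcal I$ for $\mathcal K_1$ and every $n$.*

*Proof.* By Lemma 8, $\mathcal K_2\models q_n(\bar a)$ for all $n$. This gives the forward direction.

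Conversely, let $\mathcal K_2\models q(\bar b)$ for a $\Sigma$-UCQ $q$, and let $\mathcal I$ be a forest model for $\mathcal K_1$. For each $n$, the set of $n$-codes $s$ such that $\mathcal I_s^+$ maps to $\mathcal I^+$ is finite and non-empty. Truncation preserves this property. By König's lemma, there is a code all of whose truncations have it. Let $\mathcal I_2$ be its forest model. Then $\mathcal I_2^+\models q(\bar b)$, and a match already exists in $\mathcal I_s^+$ for some truncation $s$. Hence $\mathcal I^+\models q(\bar b)$. Now apply Lemma 8 to $\mathcal K_1$. ∎

For $\mathcal{ALC}$, the finite homomorphisms can be replaced by a single one [6]. This is known to fail with inverse roles [5, 11].

**Example 11.** Let $\Sigma=\{R\}$ and
$$\mathcal K_1=\{A(a),\ B(a),\ A\sqsubseteq\exists R.A,\ B\sqsubseteq\forall R^-.\bot,\ \top\sqsubseteq(\le1\,R^-.\top)\},$$
$$\mathcal K_2=\{B(a),\ B\sqsubseteq\exists P.C,\ C\sqsubseteq\exists R^-.C\}.$$
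The $\Sigma$-queries entailed by $\mathcal K_2$ only require long $R$-paths, so $\mathcal K_1$ entails $\mathcal K_2$. Yet no model of $\mathcal K_2$ maps to the $R$-chain that starts at $a$. Note also that $\mathcal K_1$ has no finite model.

## 4. Undecidability of (r)UCQ Entailment and Inseparability for $\mathcal{ALCOIF}$, $\mathcal{SHI}$ and $\mathcal{SHO}$ KBs

In both reductions, $\mathcal K_1$ generates an arbitrary word, and $\mathcal K_2$ requires it to be infinite or accepted by an automaton. We shall have $\mathcal K_1\subseteq\mathcal K_2$. Inseparability therefore coincides with entailment of $\mathcal K_2$ by $\mathcal K_1$.

Fix an alphabet $\Gamma$ and two further letters $\rhd,\lhd$. A *finite word* is a word $w=w_0\cdots w_\ell$ in $\rhd\Gamma^*\lhd$. An *infinite word* is a word in $\rhd\Gamma^\omega$. Letters are also used as concept names. We need two kinds of automata.

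A *weighted automaton* is a nondeterministic finite automaton whose transitions have weights in $\{-1,0,1\}$. It accepts $w$ if it has an accepting run on $w$ of total weight $0$.

A *two-head automaton* is a nondeterministic finite automaton over the instructions $\mathsf{step}$, $\mathsf{swap}$ and $\gamma?$ (for letters $\gamma$), in which every cycle contains $\mathsf{step}$. A sequence of instructions is executed on $w$ with an *active* head, initially at position $0$, and a *parked* head, initially at any position.

* $\mathsf{step}$ moves the active head one position to the right, and fails at the end of $w$.
* $\gamma?$ fails unless the active head reads $\gamma$.
* $\mathsf{swap}$ exchanges the roles of the heads.

The automaton accepts $w$ if the sequence along some accepting path can be executed on $w$.

An automaton is *universal* if it accepts all finite words. The next lemma is classical (cf. [9, 14]).

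**Lemma 12.** *Universality is undecidable for both kinds of automata.*

*Proof.* Write a run of a two-counter machine as $\rhd s_0c^{i_0}d^{j_0}s_1c^{i_1}d^{j_1}\cdots\lhd$. It suffices to accept exactly the words that are not halting runs.

The format, the first and last configurations, and the succession of states are regular conditions. So is the condition that a block is non-empty after an increment and before a decrement. Any other error concerns two corresponding blocks in consecutive configurations. Disregarding the letter that should have been added or removed, the error is that two intervals differ in length.

A weighted automaton guesses the shorter interval and gives each of its letters weight $1$. It gives weight $-1$ to a proper subset of the letters of the other interval. A two-head automaton begins with $\mathsf{swap}\ \rhd?$, moves both heads to the first interval, moves one head on to the second, and then advances the heads alternately. ∎

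### 4.1. Nominals, inverse roles and functional roles

**Theorem 13.** *$\Sigma$-(r)UCQ entailment and inseparability are undecidable for $\mathcal{ALCOIF}$ KBs.*

*Proof.* Let $\mathcal K_1$ consist of $\rhd(a)$ and
$$\gamma\sqsubseteq\exists R.\bigsqcup_{\gamma'\neq\rhd}\gamma'\quad(\gamma\neq\lhd),\qquad\qquad \gamma\sqsubseteq\exists U.\{a\}\quad(\text{all }\gamma).$$
Let $\Sigma$ be its signature. For a finite or infinite word $w$, let $\mathcal I_w$ have the positions of $w$ as its domain, with $a=0$. Each position satisfies its letter, has an $R$-edge to the next position, and has a $U$-edge to $a$. The $\mathcal I_w$ are complete for $\mathcal K_1$.

Let $\mathfrak B$ be a weighted automaton. We may assume that all transitions reading $\lhd$ end in final states. Take pairwise disjoint concept names $X_t$ for its transitions $t$. Let $C$, $C_+$ and $C_-$ abbreviate the unions of all $X_t$, of those of weight $1$, and of those of weight $-1$. The KB $\mathcal K_2$ extends $\mathcal K_1$ by the disjointness axioms, by functionality of $R$, $M$ and $M^-$, and by

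$$\{a\}\sqsubseteq Z\sqcup\bigsqcup_{t\text{ leaves the initial state}}X_t,\qquad Z\sqsubseteq\exists R.Z,\tag{1}$$
$$X_t\sqsubseteq\gamma\quad\text{if }t\text{ reads }\gamma,\tag{2}$$
$$X_t\sqsubseteq\exists R.\bigsqcup_{t'\text{ starts where }t\text{ ends}}X_{t'}\quad\text{if }t\text{ does not read }\lhd,\tag{3}$$
$$C\sqsubseteq\{a\}\sqcup\exists R^-.C,\tag{4}$$
$$C_+\sqsubseteq\exists M.C_-,\qquad C_-\sqsubseteq\exists M^-.C_+.\tag{5}$$

Suppose $\mathfrak B$ is universal. Then each $\mathcal I_w$ expands to a model of $\mathcal K_2$. For infinite $w$, make $Z$ true everywhere. For finite $w$, use an accepting run of weight $0$, and let $M$ match its positive positions with its negative ones. Hence $\mathcal K_1$ $\Sigma$-UCQ entails $\mathcal K_2$.

Suppose $\mathfrak B$ rejects $w=w_0\cdots w_\ell$. Let $q(x)$ be the rUCQ saying that

* (i) an $R$-path of length $\ell+1$ starts at a $U$-predecessor of $x$, or
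* (ii) for some $i\le\ell$, an $R$-path of length $i$ leads from $x$ to a letter other than $w_i$.

Then $\mathcal I_w\not\models q(a)$. We show that $\mathcal K_2\models q(a)$.

Take a model of $\mathcal K_2$ in which $q(a)$ fails. By the failure of (i), $a$ is not in $Z$. By (1)–(3) and the failure of (ii), there is an $R$-path $a=d_0,\dots,d_\ell$ carrying an accepting run on $w$. Its elements are distinct, again by (i).

Every element of $C$ is a $U$-predecessor of $a$. So following (4) backwards from any element of $C$ reaches $a$ within $\ell$ steps. As $R$ is functional, $C$ consists exactly of $d_0,\dots,d_\ell$. By (5) and functionality, $C_+$ and $C_-$ have the same size. The run thus has weight $0$, a contradiction. ∎

### 4.2. Transitive roles and role inclusions

**Theorem 14.** *$\Sigma$-(r)UCQ entailment and inseparability are undecidable for $\mathcal{SHI}$ KBs and for $\mathcal{SHO}$ KBs.*

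*Proof.* We write $[R_1,\dots,R_k]$ for a fresh role name that is declared to be included in each $R_i$. Let $j$ range over $\{1,2\}$, and put $\bar\jmath=3-j$. The signature $\Sigma$ consists of the letters and $R,P_1,P_2,L,S_1,S_2$.

The KB $\mathcal K_1$ contains $W_\rhd(a)$, declares $G,G_1,G_2$ transitive, and contains $G\sqsubseteq S_j$, $G_j\sqsubseteq S_j$ and

$$W_\gamma\sqsubseteq\exists[R,G,G_1,G_2].\bigsqcup_{\gamma'\neq\rhd}W_{\gamma'}\quad(\gamma\neq\lhd),\tag{6}$$
$$W_\gamma\sqsubseteq\gamma\sqcap\exists[P_j,G,G_j].\big(V_j\sqcap\exists[L,G_j].\top\big).\tag{7}$$

We complete it in one of two ways.

* For $\mathcal{SHO}$, add $W_\gamma\sqsubseteq\exists[G,G_1,G_2].\{a\}$ and $V_j\sqsubseteq\exists[G,G_{\bar\jmath}].\{a\}$.
* For $\mathcal{SHI}$, add $G^-,G_1^-,G_2^-$ to the bracket in (6), and $G^-,G_{\bar\jmath}^-$ to the first bracket in (7).

Each finite or infinite word $w$ determines a model $\mathcal I_w$, obtained by applying the CIs with fresh witnesses (except for $\{a\}$) and closing under the role axioms. These models are complete for $\mathcal K_1$. The positions of $w$ form an $R$-chain starting at $a$. Position $i$ has a $P_j$-successor $u_i^j$, its *$j$-marker*, which has an $L$-successor $e_i^j$, a *leaf*.

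In both versions, $G$ relates all pairs of non-leaves. Along $G_j$, every position and every $\bar\jmath$-marker reaches all $e_i^j$, whereas $u_i^j$ reaches only $e_i^j$. Therefore:

**(∗)** $S_j$ relates all pairs of non-leaves. A non-leaf $d$ is $S_j$-related to $e_i^j$ iff $d$ is not a marker $u_{i'}^j$ with $i'\neq i$.

Let $\mathfrak B$ be a two-head automaton with initial state $s_0$. The KB $\mathcal K_2$ extends $\mathcal K_1$ by transitivity of $T_1,T_2$, the inclusions $T_j\sqsubseteq S_j$, and
$$Y(a),\qquad Y\sqsubseteq Z\sqcup Y_{s_0,1},\qquad Z\sqsubseteq\exists R.Z.$$
For each non-final state $s$ and each $j$, it also contains a CI with left-hand side $Y_{s,j}$. Its right-hand side has one disjunct for each transition from $s$ to a state $s'$:

| instruction | disjunct |
|---|---|
| $\gamma?$ | $\gamma\sqcap Y_{s',j}$ |
| $\mathsf{step}$ | $\exists[R,T_j].Y_{s',j}$ |
| $\mathsf{swap}$ | $\exists[P_{\bar\jmath},T_j].\exists[T_j,T_{\bar\jmath}].\big(Y_{s',\bar\jmath}\sqcap\exists[P_j,T_j].\exists[L,T_j].\top\big)$ |

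A finite path $p$ of $\mathfrak B$ from $s_0$ determines an interpretation $\mathcal J_p$ with root $a$. It is obtained by realising these disjuncts with fresh elements and closing under the role axioms. Call the elements that satisfy some $Y_{s,j}$ *current*. A swap creates a marker below the current element, then a new current element, and below that a side branch ending in a leaf.

*Claim.* $\mathcal J_p$ has a $\Sigma$-homomorphism to $\mathcal I_w$ iff $p$ can be executed on $w$.

The $T_j$-edges that we create form disjoint paths. The first $T_1$-path starts at $a$. Each other one starts at the $j$-marker left by a swap. It follows the subsequent steps and ends in the leaf of the next swap, if there is one.

A homomorphism maps current elements to positions, and it respects tests and steps. Suppose a swap leaves a marker that is mapped to $u_i^j$, and the next swap creates a current element that is mapped to position $i'$. The leaf of the latter swap is then mapped to $e_{i'}^j$. The marker and this leaf are $S_j$-related in $\mathcal J_p$, so $i=i'$ by (∗). Hence the images of the current elements describe an execution.

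Conversely, an execution defines a map that preserves the letters, $R$, $P_1$, $P_2$ and $L$. Consider a $T_j$-path whose leaf is mapped to $e_i^j$. Its elements that are mapped to $j$-markers are the parent of the leaf and possibly the first element. Both go to $u_i^j$. By (∗), the map preserves $S_j$. This proves the claim.

Suppose $\mathfrak B$ is universal. For finite $w$, take an accepting path $p$ that can be executed on $w$, and attach $\mathcal J_p$ to $\mathcal I_w$ at $a$. For infinite $w$, attach an infinite $R$-chain in $Z$. With $Y(a)$ added, the result is a model of $\mathcal K_2$ that has a $\Sigma$-homomorphism to $\mathcal I_w$. So $\mathcal K_1$ $\Sigma$-UCQ entails $\mathcal K_2$.

Suppose $\mathfrak B$ rejects $w=w_0\cdots w_\ell$. Every cycle contains a step, so for some $n$ no path of length $n$ can be executed on $w$. Let $q(x)$ be the union of the following CQs:

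* the $R$-path of length $\ell+1$ from $x$;
* the $\Sigma$-reducts of the $\mathcal J_p$, with $x$ for $a$, where $p$ has length $n$ or is shorter and accepting.

This UCQ is rooted. Following the CIs from $a$ in any model shows that $\mathcal K_2\models q(a)$. By the claim, $\mathcal I_w\not\models q(a)$. ∎

## 5. Decidability of (r)UCQ Entailment for Tame KBs with Compatible Transitive Roles

Let $\mathcal K_1$ and $\mathcal K_2$ be tame. By Theorem 10, we have to search for an infinite tree together with a number $n$ such that $q_n$ fails. We first show that both can be replaced by one finite graph.

### 5.1. A criterion based on finite graphs

We consider directed graphs with edge relation $E$ whose nodes carry labels of $\mathcal K_1$. A *local program* is a Datalog program with unary derived predicates and rules of the forms
$$P(x)\leftarrow Q_1(x)\wedge\dots\wedge Q_k(x),\qquad P(x)\leftarrow E(x,y)\wedge Q(y),\qquad P(x)\leftarrow E(y,x)\wedge Q(y),$$
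where $k\ge0$. Rule bodies may use labels and *input predicates* $X_1,\dots,X_m$.

Designating $m$ derived predicates as outputs gives a monotone *local operator* $\Phi$ on $m$-tuples of node sets. Let $\bar X^0$ consist of full sets, and put $\bar X^{n+1}=\Phi(\bar X^n)$. Some components are designated as *goals*. A graph with a distinguished node *survives $n$ rounds* if that node belongs to a goal component of $\bar X^n$. In a code, the distinguished node is $\varepsilon$.

We say that $\Phi$ *captures* $\mathcal K_2$ if, for the code $t$ of any forest model $\mathcal I$ for $\mathcal K_1$ and all $n\ge1$,
$$t\text{ survives }n+1\text{ rounds}\ \Longrightarrow\ \mathcal I^+\models q_n(\bar a)\ \Longrightarrow\ t\text{ survives }n\text{ rounds}.\tag{8}$$

A graph with a distinguished node $v$ is *closed* if $v$ has a root label and every node reachable from $v$, say with label $\lambda$, has for each $i\le\deg\lambda$ a successor with a label in $\mathsf{next}_i(\lambda)$. A node may have many predecessors, so a closed graph need not describe a model.

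**Theorem 15.** *Let $\Phi$ be a local operator that captures $\mathcal K_2$. Then $\mathcal K_1$ does not $\Sigma$-UCQ entail $\mathcal K_2$ iff there is a finite closed graph whose distinguished node lies in no goal component of the greatest fixed point of $\Phi$.*

*Proof.* By Theorem 10 and (8), entailment fails iff, for some $n$, some code does not survive $n$ rounds. The tuple $\bar X^n$ is defined by a local program $\Pi_n$ without inputs, composed of $n$ copies of the program for $\Phi$.

Suppose $H$ is a graph as in the statement. As $H$ is finite, the greatest fixed point equals $\bar X^n$ for some $n$. Starting at the distinguished node, repeatedly choose one successor for each $i\le\deg\lambda$. This gives a code $t$ and a map from $t$ to $H$ that preserves edges and labels. Such a map preserves the facts derived by $\Pi_n$. Hence $t$ does not survive $n$ rounds.

Conversely, suppose a code $t$ does not survive $n$ rounds. Identify nodes that have the same label and satisfy the same derived predicates of $\Pi_n$. Join two classes by an edge if some of their members are so joined. The resulting graph $H$ is finite and closed.

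The predicates inherited from $t$ satisfy all rules of $\Pi_n$ on $H$, since a rule mentions at most one edge and every edge of $H$ comes from $t$. So $\Pi_n$ derives nothing further on $H$, and $H$ does not survive $n$ rounds. It remains to note that the greatest fixed point is contained in $\bar X^n$. ∎

The search for $H$ uses two-way alternating parity automata on labelled directed graphs. Such an automaton may stay at a node or move along an edge in either direction, existentially or universally.

**Theorem 16** (Bojańczyk [3]; see also [1, Theorem 2]). *Whether a two-way alternating parity automaton accepts some finite graph from some node is decidable in exponential time.*

**Lemma 17.** *Entailment is in 2ExpTime on any class of tame instances for which a local operator capturing $\mathcal K_2$ can be computed in exponential time.*

*Proof.* Membership in the greatest fixed point is checked by the usual evaluation game. To justify a derived predicate, the existential player chooses a rule and, if needed, a neighbour. Her opponent chooses a body atom. At an input predicate, the play continues with the corresponding output. The existential player wins an infinite play iff it passes through inputs infinitely often.

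This game is a two-way alternating Büchi automaton of size polynomial in the program and the label set. Dualise it, and add a check that the graph is closed. Theorems 15 and 16 now give the result. ∎

### 5.2. 2ExpTime upper bound

Let $\mathcal I$ be a forest model for $\mathcal K_1$. For a set $\rho$ of roles and a set $X$ of nodes, put
$$\langle\rho\rangle X=\{d\mid\text{some }e\in X\setminus\{\varepsilon\}\text{ satisfies }(d,e)\in S^{\mathcal I^+}\text{ for all }S\in\rho\}.$$
In particular, $\langle\emptyset\rangle X$ contains all nodes if $X$ contains an element of $\mathcal I$.

**Lemma 18.** *On codes, the following sets are definable by local programs computable in exponential time:*

1. *$\{d\mid(d,c)\in S^{\mathcal I^+}\}$, for a role $S$ and an individual $c$;*
2. *$\langle\rho\rangle X$.*

*Proof.* Local programs can form unions and intersections, test labels, move to the parent or a given child, and iterate. As a code is connected, they can also test whether a predicate holds somewhere.

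By (F1), an edge $(d,e)\in T^{\mathcal I}$ joins a parent and a child or has an individual at one end. An edge of the latter kind is recorded in the label of its other end. So one $T$-step in $\mathcal I$ is expressible, and iteration gives item 1.

For item 2, the cases where $d$ or $e$ is an individual follow from item 1. Let both be anonymous. Say that $S\in\rho$ holds *via an individual* if $(d,c),(c,e)\in T^{\mathcal I^+}$ for some individual $c$ and some transitive $T\sqsubseteq_{\mathcal K_1}S$. The program guesses which roles hold in this way, together with $c$ and $T$ for each. There are exponentially many guesses. By item 1, each is verified by a test at $d$ and a test at $e$.

Let $\rho'$ contain the remaining roles. If $\rho'=\emptyset$, then $e$ may be anywhere. Otherwise each $S\in\rho'$ holds by an edge of $\mathcal I$, or by a $T_S$-path through anonymous elements, for some transitive $T_S\sqsubseteq_{\mathcal K_1}S$. Anonymous elements have no loops in $\mathcal I$, and the edges between them follow the forest. There are three cases.

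* $d=e$. A closed $T_S$-path exists iff $d$ has an anonymous neighbour joined to it by both $T_S$ and $T_S^-$. This is a test on the label.
* $d$ and $e$ are adjacent in the forest. Then $(d,e)\in S^{\mathcal I}$ for all $S\in\rho'$, which is a single move.
* Otherwise every $T_S$-path traverses each edge of the simple path from $d$ to $e$ in the forward direction. The program guesses the $T_S$ and follows a non-empty path of edges that belong to all of them.

Each alternative implies $(d,e)\in S^{\mathcal I^+}$ for all $S\in\rho'$. ∎

A *critical pair* is a pair $(T,S)$ where $S\in\Sigma$ is a role name, $T$ is transitive in $\mathcal K_2$, and $T\sqsubseteq_{\mathcal K_2}S$. It is *covered* if there is a role $S'$ over $\Sigma$ that is transitive in $\mathcal K_1$ and satisfies $T\sqsubseteq_{\mathcal K_2}S'\sqsubseteq_{\mathcal K_1}S$.

A $\Sigma$-homomorphism $h$ from $\mathcal I_s$ to $\mathcal I^+$ is also one from $\mathcal I_s^+$ iff, for every critical pair $(T,S)$,
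$$(h(x),h(y))\in S^{\mathcal I^+}\text{ whenever }\mathcal I_s\text{ has a non-empty }T\text{-path from }x\text{ to }y.\tag{9}$$
For a covered pair this is automatic, because $h$ maps $T$-paths to $S'$-paths.

**Theorem 19.** *For tame KBs such that all critical pairs are covered, $\Sigma$-(r)UCQ entailment is in 2ExpTime.*

*Proof.* By Lemma 5, we consider only UCQs. Let $\lambda$ be a non-root label of $\mathcal K_2$. Let $\rho_i(\lambda)$ be the set of $\Sigma$-roles, including inverses, that lead from its centre to its $i$-th child. Let $\mathsf{test}_\lambda$ contain the elements $d$ of $\mathcal I$ such that

* $d$ satisfies the $\Sigma$-concept names of the centre;
* $(d,c)\in S^{\mathcal I^+}$ whenever a $\Sigma$-role $S$, possibly inverse, leads from the centre to an individual $c$;
* $d$ is the centre itself, if the centre is an individual.

For a root label, let $\rho_i(\lambda)=\emptyset$ and let $\mathsf{test}_\lambda$ contain all nodes. The operator has one component for each label of $\mathcal K_2$, and its goals are the root labels:
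$$\Phi(\bar X)_\lambda=\mathsf{test}_\lambda\cap\bigcap_{i\le\deg\lambda}\ \bigcup_{\lambda'\in\mathsf{next}_i(\lambda)}\langle\rho_i(\lambda)\rangle X_{\lambda'}.\tag{10}$$
By Lemma 18, a local operator that agrees with (10) on codes can be computed in exponential time.

By induction, $d\in X^n_\lambda$ iff there are a tree of height at most $n$ with top label $\lambda$ and a map sending its top node to $d$ and its other nodes to elements of $\mathcal I$, with the following property. At each node of depth less than $n$, condition (C) holds, the image passes the test, and the roles $\rho_i$ to the children are preserved.

By (F1), the tests and the sets $\rho_i$ account for all $\Sigma$-facts of an interpretation $\mathcal I_s$. Since (9) is automatic, (8) follows. Now apply Lemma 17. ∎

*Proof of Theorem 3.* Under (a), there are no critical pairs. Under (b), each critical pair $(T,S)$ is covered by $S'=T$. Both conditions are symmetric in the two KBs, so Theorem 19 applies in both directions. The lower bounds hold already for $\mathcal{ALC}$, for entailment and inseparability and for UCQs and rUCQs [6, Section 5.3]. ∎

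## 6. Decidability of (r)UCQ Entailment for $\mathcal{SHQ}$, $\mathcal{SIQ}$, $\mathcal{SOQ}$ and $\mathcal{SOI}$ KBs

We now allow uncovered pairs, so the operator must also check (9). Section 4.2 shows that this can require remembering two positions. In the four logics considered here, one moving position and a finite memory suffice. For $\mathcal{SOI}$, we also need finitely many fixed positions. By Lemma 5, we again consider only UCQs.

### 6.1. 2ExpTime upper bound for $\mathcal{SHQ}$

**Theorem 20.** *$\Sigma$-(r)UCQ entailment between $\mathcal{SHQ}$ KBs is in 2ExpTime.*

*Proof.* In the forest models for both KBs, role names lead only from individuals to individuals and from parents to children. Fix an uncovered pair $(T,S)$ and a $\Sigma$-homomorphism $h\colon\mathcal I_s\to\mathcal I^+$. Let $U(y)$ be the set of images of the nodes that have a non-empty $T$-path to $y$.

For an individual $y$, the set $U(y)$ can be read off its label. For an anonymous $y$ with parent $x$, it is $U(x)\cup\{h(x)\}$ if $(x,y)$ is a $T$-edge, and empty otherwise. We store the individuals in $U(y)$ explicitly. For them, (9) is a test at $h(y)$ by Lemma 18.

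Suppose $U(y)$ contains anonymous elements. Consecutive images along a $T$-path are $S$-related, so these elements lie strictly below one another on the branch to $h(y)$. Let $u$ be the highest of them. We store
$$\tau(y)=\{T'\mid T'\text{ is transitive in }\mathcal K_1,\ T'\sqsubseteq_{\mathcal K_1}S,\ (u,h(y))\in T'^{\,\mathcal I^+}\}.$$
Define $\theta$ in the same way for the pair $(h(x),h(y))$.

* If $u=h(x)$, then $\tau(y)=\theta$, and (9) already holds for $u$.
* Otherwise $\tau(y)=\tau(x)\cap\theta$, and $u$ is not the parent of $h(y)$. So $(u,h(y))\in S^{\mathcal I^+}$ iff $\tau(y)\neq\emptyset$. In that case, all lower members of $U(y)$ are $S$-related to $h(y)$ as well.

Index the components of (10) also by the stored values, for all uncovered pairs. At each move, guess the sets $\theta$, add them to $\rho_i(\lambda)$, and update and check the stored values as above. Guessing too small a set can only make a check fail. There are exponentially many stored values. We obtain a local operator that captures $\mathcal K_2$, and Lemma 17 applies. ∎

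### 6.2. 2ExpTime upper bound for $\mathcal{SIQ}$ and $\mathcal{SOQ}$

Without role inclusions, an uncovered pair has the form $(T,T)$, where $T$ is not transitive in $\mathcal K_1$. We then call $T$ *uncovered*. For such roles, $T^{\mathcal I^+}=T^{\mathcal I}$. Write $T[d]$ for the set of $T$-successors of $d$ in $\mathcal I$.

**Lemma 21.** *Condition (9) holds for $(T,T)$ iff there are sets $N_T(x)\subseteq T[h(x)]$ such that*
$$h(y)\in N_T(x)\ \text{ and }\ N_T(y)\subseteq N_T(x)\qquad\text{for all }(x,y)\in T^{\mathcal I_s}.\tag{11}$$
*In this case, one can take $N_T(x)=\bigcap_{u\in U}T[u]$ for a set $U$ containing $h(x)$.*

*Proof.* Given (9), let $U$ consist of $h(x)$ and the images of the nodes with a $T$-path to $x$. Conversely, along a $T$-path $x_0,\dots,x_k$, condition (11) gives $h(x_k)\in N_T(x_{k-1})\subseteq N_T(x_0)\subseteq T[h(x_0)]$. ∎

**Theorem 22.** *$\Sigma$-(r)UCQ entailment is in 2ExpTime for $\mathcal{SIQ}$ KBs and for $\mathcal{SOQ}$ KBs.*

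*Proof.* Here $T[d]\subseteq\mathsf{loc}(d)$. Give each member of $\mathsf{loc}(d)$ a *name at $d$*. An individual names itself, and an anonymous element is named "parent" or "$i$-th child". Then $N_T(x)$ is represented by a subset of polynomially many names.

Two distinct $T$-related elements have no common anonymous $T$-successor. Without inverse roles, this is because an anonymous element has no predecessor other than its parent. Without nominals, it is because an anonymous element lies on no triangle. For a $T$-edge $(x,y)$, condition (11) is therefore equivalent to the conjunction of the following:

* $h(y)$ has a name at $h(x)$, and this name is in $N_T(x)$;
* every name in $N_T(y)$ is in $N_T(x)$;
* $N_T(y)$ contains only individuals, or $h(x)$ and $h(y)$ are the same individual.

Index the components of (10) also by the sets $N_T(x)$ for the current node and the sets $N_T(c)$ for all individuals $c$ of $\mathcal K_2$. The latter are guessed at the root and passed on unchanged.

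The inclusion $N_T(x)\subseteq T[h(x)]$ is a test on the label of $h(x)$. If one end of a $T$-edge is an individual, the three conditions are a test at the image of the other end. Otherwise the edge joins a parent and a child, and the conditions restrict the corresponding move. That move is a single $T$- or $T^-$-step in $\mathcal I$, and the names can be read off the labels. We again obtain a local operator of exponential size that captures $\mathcal K_2$. ∎

### 6.3. Decidability for $\mathcal{SOI}$

With nominals and inverse roles, an individual can have infinitely many $T$-successors. The sets $N_T(c)$ may then depend on arbitrary anonymous elements. We treat these elements as parameters and use a result of Blumensath, Colcombet, Kuperberg, Parys and Vanden Boom.

**Theorem 23** ([2]). *Let $\varphi(x,Y,\bar z)$ and $\psi(Y,\bar z)$ be weak monadic second-order (WMSO) formulas over labelled infinite binary trees, both positive in the predicate $Y$. Put $Y^0=\emptyset$ and $Y^{n+1}=\{x\mid\varphi(x,Y^n,\bar z)\}$. It is decidable whether $\forall\bar z\,\psi(Y^n,\bar z)$ holds in some tree for some $n$.*

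In the terminology of [2], this is a sentence of quasi-weak cost MSO, formed with the bounded expansion operator. The question is whether its cost function fails to dominate the constant $\infty$, and domination is decidable for that logic. Replacing nodes by finite gadgets extends the theorem to trees of bounded outdegree and to tuples of predicates.

**Theorem 24.** *$\Sigma$-(r)UCQ entailment between $\mathcal{SOI}$ KBs is decidable.*

*Proof.* By Theorem 19, we may assume that some role is uncovered. Take $N_T(x)=\bigcap_{u\in U}T[u]$ as in Lemma 21.

If $U$ consists of individuals, there are finitely many possibilities for $U$ and $h(x)$. Otherwise choose an anonymous $u\in U$, taking $u=h(x)$ if $h(x)$ is anonymous. Then $N_T(x)\subseteq T[u]\subseteq\mathsf{loc}(u)$, so $N_T(x)$ is given by a set of names at $u$. In either case, the pair $(h(x),N_T(x))$ is first-order definable in the code from *one* node $z$ and a value $j$ from a computable finite set. We call $(j,z)$ a *description*.

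Fix descriptions of $(c,N_T(c))$ for all individuals $c$ of $\mathcal K_2$ and all uncovered $T$. Their nodes are the parameters $\bar z$. Their values are kept in the index of every component.

Consider an anonymous node $x$ of $\mathcal I_s$. If its parent is an individual, the sets for the parent are given by the parameters. Otherwise (F3) shows that at most one uncovered role $T$ joins $x$ to its parent. So, apart from the parameters, the subtree at $x$ interacts with the rest of $\mathcal I_s$ only through $h(x)$ and at most one set $N_T(x)$. That is, it interacts through a single description.

We therefore use components $X_{\lambda,j}$. A node $z$ belongs to the next stage of $X_{\lambda,j}$ if one can choose

* descriptions of $(h(x),N_T(x))$ for all uncovered $T$, which agree with $(j,z)$ on the shared data, and with the parameters if $x$ is an individual, and
* for each $i\le\deg\lambda$, a label $\lambda_i\in\mathsf{next}_i(\lambda)$ and a description $(j_i,z_i)$ with $z_i\in X_{\lambda_i,j_i}$,

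such that $h(x)\in\mathsf{test}_\lambda$, the roles $\rho_i(\lambda)$ are preserved, $N_T(x)\subseteq T[h(x)]$ for all uncovered $T$, and (11) holds for the following edges: those between $x$ and the individuals and, if $x$ is anonymous, those between $x$ and its children. For root labels, only the second choice is made.

The roles of $\mathcal I^+$ are defined by finite paths. Hence this operator is WMSO-definable with parameters $\bar z$, and it is positive in $\bar X$. By Lemma 21 and the induction in the proof of Theorem 19, it satisfies (8) if "survives" is read as "survives for some $\bar z$".

By Theorem 10, entailment thus fails iff there are a code and an $n$ such that, for all $\bar z$, the root $\varepsilon$ lies outside all goal components of $\bar X^n$. The complements of the $\bar X^n$ are the stages, from below, of the dual operator, which is also positive. Being a code is first-order definable by Lemma 9. So Theorem 23 applies. ∎

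*Proof of Theorem 2.* Item 1 follows from Theorems 13 and 14. Suppose $\mathcal L$ contains none of the three logics.

* If it lacks transitive roles, it is contained in $\mathcal{ALCHIQ}$, $\mathcal{ALCHOQ}$ or $\mathcal{ALCHOI}$, and Theorem 19 applies.
* If it has transitive roles and role inclusions, it is contained in $\mathcal{SHQ}$, and Theorem 20 applies.
* Otherwise it is contained in $\mathcal{SIQ}$ or $\mathcal{SOQ}$, or it equals $\mathcal{SOI}$. Then Theorem 22 or Theorem 24 applies.

Inseparability amounts to two entailment checks. The lower bounds are those for $\mathcal{ALC}$ [6]. ∎

## 7. Related Work

The closest work is [6], from which we take the definitions and the 2ExpTime lower bound. Theorem 10 is a version of its criterion by finite partial homomorphisms. The decision procedure of [6] passes from there to full homomorphisms, which Example 11 rules out in our setting.

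For Horn DLs, the difficulty caused by inverse roles has been overcome in two ways. Botoeva, Kontchakov, Ryzhikov, Wolter and Zakharyaschev [5] use games on canonical models to prove 2ExpTime-completeness for Horn-$\mathcal{ALCHI}$ KBs. Jung, Lutz, Martel and Schneider [11] combine mosaics with automata for Horn-$\mathcal{ALCHIF}$ TBoxes. Both methods start from a single universal model.

Jung, Lutz and Marcinkowski [10] show that query conservativity is undecidable for linear existential rules and decidable for frontier-one rules. Our distinction between remembering two positions and remembering one is in the same spirit. For conservative extensions with respect to concept inclusions, Lutz, Walther and Wolter [13] prove decidability for $\mathcal{ALCQI}$ and undecidability for $\mathcal{ALCQIO}$. That problem concerns consequences that can themselves use negation and counting, whereas UCQs can use neither.

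The correspondence between finite graphs and trees with uniformly bounded least-fixed-point computations goes back to Bojańczyk [3], who used it to study finite satisfiability. The quotient in Theorem 15 is a filtration in the sense of modal logic. Here these ideas are applied to a problem about unrestricted models. Counting causes no difficulty because it is checked inside the labels, and the finite graph only has to unfold into a model.

## 8. Conclusion and Future Work

We have located the decidability boundary of UCQ inseparability for KBs in the standard DLs between $\mathcal{ALC}$ and $\mathcal{SHOIQ}$:

* the minimal undecidable logics are $\mathcal{ALCOIF}$, $\mathcal{SHI}$ and $\mathcal{SHO}$;
* the undecidability caused by $\mathcal{SHI}$ and $\mathcal{SHO}$ disappears under either condition of Theorem 3. Comparing $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ or $\mathcal{SHOI}$ KBs is then no harder than comparing $\mathcal{ALC}$ KBs.

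If the entailed KB has a single complete model, CQ entailment coincides with UCQ entailment. Our upper bounds then hold for CQs too.

We have not determined the complexity for $\mathcal{SOI}$ with uncovered roles. Our undecidability proofs use roles outside $\Sigma$, so they leave open whether $\mathcal{ALCOIF}$ KBs can be compared over their full signature. It would also be of interest to extend Theorem 19 to complex role inclusions shared by both KBs.
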